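\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\avg}[1]{\langle #1\rangle_T}
\newcommand{\divergence}{\nabla\!\cdot}

\title{\bf Finite-Particle Rates for Drifting Models\\ by a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

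\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite-particle bounds of \citet{bala} for
conservative and Laplace drifting models, with the same constants and fewer
hypotheses. The image of the particle flow has probability at most one under
the product target. A change of variables and the inequality $y\le e^y-1$ turn
this fact into a bound on the time-integrated Stein divergence. The argument
needs no evolution equation for the joint density, no derivative of the
entropy, and no integration by parts in configuration space, so the
assumptions supporting those steps can be dropped. Freezing the diagonal term
of the kernel density estimate gives the self-interaction correction in one
line. As a supplement, we prove a deterministic bound that requires no control
of reciprocal density estimates.
\end{abstract}

\section{Introduction}

A drifting model~\citep{deng} trains a one-step generator by repeatedly
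regressing its samples onto displaced copies of themselves. The displacement
compares a data law $\nu$ with a model law $\mu$ through a kernel $K_h$. We
consider the two velocities
\begin{equation}
 b=\nabla\log\frac{K_h*\nu}{K_h*\mu},\qquad
 u=M_\nu-M_\mu,\qquad
 M_\alpha(z):=\frac{\int(y-z)K_h(z-y)\,\alpha(\dd y)}{(K_h*\alpha)(z)}.
 \label{eq:fields}
\end{equation}
The first is a difference of kernel density estimator (KDE) scores and is
called conservative. The second is the field of the original algorithm. With
exact regression and vanishing step size, a batch of $N$ samples follows an
ODE $\dot X=F(X)$ in $\R^{Nd}$. \citet{bala} bounds the time-averaged residual
drift of this system. The main theorem there concerns $b$ and gives the
conditional rate $N^{-1/(d+4)}$. A second theorem concerns $u$ with the
Laplace kernel.

Both of those proofs track the joint density of the particles. They
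differentiate its entropy relative to a product target $\pi$, substitute the
Liouville equation, and integrate by parts twice in $\R^{Nd}$. The validity of
each operation is a hypothesis. We replace the whole calculation by the
observation that the image of the flow map $\Phi_T$ has $\pi$-probability at
most one. In the initial variables, this reads
\begin{equation}
 \int\exp\left\{\int_0^T\A_\pi F(\Phi_t(x))\dd t\right\}\pi(x)\dd x\le1,
 \qquad
 \A_\pi F:=\divergence F+F\cdot\nabla\log\pi.
 \label{eq:mass}
\end{equation}
Here $\A_\pi$ is the Stein divergence. The initial law enters only afterwards,
through $y\le e^y-1$, and the density at positive times is never used.

A second observation shortens the computation of $\divergence F$. In the
conservative velocity of particle $i$, its own kernel can be replaced by the
constant $K_h(0)$. The particle then moves in a field that does not depend on
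its own position, and no derivative with respect to a KDE center is needed.
The complete proof of the main theorem occupies about one page, in
Appendix~\ref{app:conservative}. Section~\ref{sec:laplace} obtains the Laplace
theorem from the same lemma. Section~\ref{sec:deterministic} adds a
deterministic estimate, on which neither theorem depends.

\paragraph{Related work.}
The inequalities in Theorems~\ref{thm:main} and~\ref{thm:laplace} are due to
\citet{bala}. We retain, and reprove, the spatial ingredients of that paper:
the KDE-averaged Stein identity, Taylor quadrature, and the weighted
coercivity of the Laplace field. The companion kernel comes from
\citet{franz}. The joint-entropy method was introduced for Stein variational
gradient descent (SVGD) by \citet{banerjee}. \citet{teolis} extend it to
singular kernels and general finite-entropy initial laws on the torus, using
integration by parts and approximation.

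Inequality \eqref{eq:mass} is classical. Its equality form is the Kawasaki, or
non-equilibrium partition, identity of statistical mechanics; see
\citet{evanssearles} and \citet[Section~3.3]{jaksic}. Passing from an
exponential moment to a mean is the Gibbs variational inequality, used in this
way by \citet{jarzynski}. Jacobians of single steps occur in discrete-time
SVGD analyses~\citep{korba,banerjee}, and \citet[Section~6.1]{bala} evaluates
$\A_\pi F$ along trajectories as a numerical check. Our contribution is to
base the drifting bounds directly on \eqref{eq:mass} and the frozen diagonal.

\section{Conservative Drifting: Notation and Assumptions}
\label{sec:setup}

Put $K_h(u)=h^{-d}K(u/h)$ and $\rho=K_h*\nu$. A configuration
$x=(x_1,\ldots,x_N)\in(\R^d)^N$ determines
\[
 q_x(z)=\frac1N\sum_iK_h(z-x_i),\qquad
 b_x=\nabla\log\frac{\rho}{q_x},\qquad
 F_i(x)=b_x(x_i),
\]
and the particles solve $\dot X=F(X)$. The smoothed Fisher discrepancy, the
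mean squared speed, and the mean reciprocal KDE are
\[
 \mathsf I_N(x)=\int\norm{b_x}^2q_x,\qquad
 \mathsf V_N(x)=\frac1N\sum_i\norm{b_x(x_i)}^2,\qquad
 \mathsf R_N(x)=\frac1N\sum_i\frac1{q_x(x_i)}.
\]
For a nonnegative function $f$ of the configuration, we abbreviate
\[
 \avg{f}:=\frac1T\int_0^T\E[f(X(t))]\dd t.
\]

\begin{assumption}[Conservative system]
\label{ass:conservative}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item $K$ is a positive, even, $C^3$ probability density with
$m_2(K):=\int\norm{u}^2K(u)\dd u<\infty$, and $\nabla\log\rho$ is $C^2$.
\item The solution exists on $[0,T]$ almost surely, and $X(0)$ has a density
$p_0$ with $H_N(0):=\KL(p_0\|\rho^{\otimes N})<\infty$.
\item $\E[\mathsf R_N(X(t))]\le\Lambda_T$ for $0\le t\le T$.
\item At each visited configuration $x$, the functions $\A_\rho b_x$ and
$\norm{b_x}^2$ are $C^2$ on $\R^d$, with Hessians bounded in operator norm by
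constants $B_A$ and $B_V$, respectively.
\end{enumerate}
\end{assumption}

All four conditions are contained in \citet[Assumption~2.1]{bala}, and the
constants are again allowed to vary with $N,h,T$ and $p_0$. We omit the
remaining conditions of that assumption: differentiability of the joint
density, absolute continuity of the entropy, differentiation under its
integral, and the vanishing of boundary terms in $\R^{Nd}$ and in $\R^d$.

\section{Conservative Rates from a Change of Variables}
\label{sec:conservative}

\begin{lemma}[Flow inequality]
\label{lem:flow}
Let $\pi$ be a positive $C^1$ probability density on $\R^n$, and let
$F:\R^n\to\R^n$ be locally Lipschitz. Suppose $X$ solves $\dot X=F(X)$ on
$[0,T]$, and $X(0)$ has a density $p_0$ with $\KL(p_0\|\pi)<\infty$. Let
$f,c\ge0$ be measurable functions such that, almost surely,
$f\le\A_\pi F+c$ at $X(t)$ for almost every $t$. Then
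\[
 \avg{f}\le\frac{\KL(p_0\|\pi)}{T}+\avg{c}.
\]
\end{lemma}

The lemma reduces a time-averaged bound to an inequality at one fixed
configuration. For conservative drifting, $F$ is $C^1$ and we take
$\pi=\rho^{\otimes N}$. With
\[
 a_1=\{-\Delta K(0)\}_+,\qquad
 \varepsilon_A=\tfrac12m_2(K)B_Ah^2,\qquad
 \varepsilon_V=\tfrac12m_2(K)B_Vh^2,
\]
every visited configuration satisfies
\begin{equation}
 N\mathsf I_N\le\A_\pi F+\frac{a_1}{h^{d+2}}\mathsf R_N+N\varepsilon_A,
 \qquad
 \abs{\mathsf V_N-\mathsf I_N}\le\varepsilon_V.
 \label{eq:pointwise}
\end{equation}
Combining \eqref{eq:pointwise} with the lemma gives the main theorem.

\begin{theorem}[Conservative rates]
\label{thm:main}
If Assumption~\ref{ass:conservative} holds, then
\begin{align}
 \avg{\mathsf I_N}
 &\le\frac{H_N(0)}{NT}+\frac{a_1\Lambda_T}{Nh^{d+2}}
      +\frac{m_2(K)}2B_Ah^2,
 \label{eq:fisher}\\
 \avg{\mathsf V_N}
 &\le\frac{H_N(0)}{NT}+\frac{a_1\Lambda_T}{Nh^{d+2}}
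      +\frac{m_2(K)}2(B_A+B_V)h^2.
 \label{eq:velocity}
\end{align}
\end{theorem}

These are exactly the bounds of \citet[Theorem~3.2]{bala}.
Appendix~\ref{app:conservative} proves the $C^1$ case of the lemma, the
inequalities \eqref{eq:pointwise}, and the theorem.
Remark~\ref{rem:byproducts} reads off a high-probability version and the
integrated entropy identity from the same proof.

\paragraph{Choice of bandwidth.}
Take $T=N$, and suppose that $H_N(0)/N$ and $a_1\Lambda_N$ stay bounded while
$B_A+B_V=O(h^{-\beta})$ for some $0\le\beta<2$. The last two terms of
\eqref{eq:velocity} balance at $h\asymp N^{-1/(d+4-\beta)}$, where
\begin{equation}
 \avg{\mathsf V_N}^{1/2}=O\!\left(N^{-\frac{2-\beta}{2(d+4-\beta)}}\right).
 \label{eq:rate}
\end{equation}
For $\beta=0$ this is the rate $N^{-1/(d+4)}$.

\section{Self-masked Drifting with the Laplace Kernel}
\label{sec:laplace}

In this section $K_h$ is the probability density proportional to
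$e^{-\norm{u}/h}$, and $N\ge2$. Let $\mu_x$ be the empirical measure of $x$,
and let $\mu_{x,-i}$ be that of the $N-1$ points $x_j$, $j\ne i$. The
particles solve $\dot X=F(X)$, where now
\[
 F_i(x)=u_{x,-i}(x_i),\qquad
 u_{x,-i}=M_\nu-M_{\mu_{x,-i}},\qquad
 u_x=M_\nu-M_{\mu_x}.
\]

\subsection{The companion kernel and the energies}

For a probability measure $\alpha$, set
\[
 K_h^\#(u)=h(\norm{u}+h)K_h(u),\quad
 \rho_\alpha^\#=\frac{K_h^\#*\alpha}{\int K_h^\#},\quad
 \sigma_\alpha=\nabla\log\rho_\alpha^\#,\quad
 a_\alpha=\frac{K_h^\#*\alpha}{K_h*\alpha}.
\]
A subscript $x$ stands for $\alpha=\mu_x$. Write $\A_\#$ for the Stein
divergence of $\rho_\nu^\#$, and $e_x=(a_\nu-a_x)\sigma_\nu$ for the scale
mismatch. The particle averages and spatial integrals that we compare are
\begin{align*}
 \mathsf S_N^\Lap(x)&=\frac1N\sum_i\A_\#u_{x,-i}(x_i),
 &\mathcal J(x)&=\int(\A_\#u_x)\rho_x^\#,
 &\mathcal W(x)&=\int\frac{\norm{u_x}^2}{a_x}\rho_x^\#,\\
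 \mathsf V_N^\Lap(x)&=\frac1N\sum_i\norm{u_{x,-i}(x_i)}^2,
 &\mathcal V(x)&=\int\norm{u_x}^2\rho_x^\#,
 &\mathcal D(x)&=\int\frac{\norm{e_x}^2}{a_x}\rho_x^\#.
\end{align*}
All fields here are locally Lipschitz, so their divergences exist almost
everywhere. When $X(0)$ has a density, $\mathsf S_N^\Lap(X(t))$ is almost
surely defined for almost every $t$; see Appendix~\ref{app:laplace}.

\subsection{Weighted and particle rates}

\begin{assumption}[Laplace system]
\label{ass:laplace}
The solution exists on $[0,T]$ almost surely, and $X(0)$ has a density $p_0$
with $H_N^\#(0):=\KL(p_0\|(\rho_\nu^\#)^{\otimes N})<\infty$. At visited
configurations, the four integrals above converge absolutely, and
$\abs{\mathsf S_N^\Lap-\mathcal J}\le\varepsilon_S^\#$ wherever
$\mathsf S_N^\Lap$ is defined. For the bounds on $\mathsf V_N^\Lap$ only, each
visited $x$ also admits a measurable set $\Omega_x\subset\R^d$ such that
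\begin{equation}
 \abs{\mathsf V_N^\Lap(x)-\mathcal V(x)}\le\varepsilon_V^\#,\qquad
 a_x\le L_h\ \text{on }\Omega_x,\qquad
 \int_{\Omega_x^c}\norm{u_x}^2\rho_x^\#\le\tau.
 \label{eq:localization}
\end{equation}
The nonnegative constants $\varepsilon_S^\#,\varepsilon_V^\#,L_h,\tau$ do not
depend on $x$.
\end{assumption}

\begin{theorem}[Laplace rates]
\label{thm:laplace}
Let Assumption~\ref{ass:laplace} hold, and put
$\mathcal E=H_N^\#(0)/(NT)+\varepsilon_S^\#$. If $\mathcal D\le\Delta_h^2$ at
visited configurations, then
\begin{equation}
 \avg{\mathcal W}\le2\mathcal E+\Delta_h^2,\qquad
 \avg{\mathsf V_N^\Lap}\le L_h(2\mathcal E+\Delta_h^2)+\tau+\varepsilon_V^\#.
 \label{eq:absolute}
\end{equation}
If instead $\mathcal D\le\theta_h\mathcal W$ at visited configurations, with
$0\le\theta_h<1$, then
\begin{equation}
 \avg{\mathcal W}\le\frac{\mathcal E}{1-\sqrt{\theta_h}},\qquad
 \avg{\mathsf V_N^\Lap}\le\frac{L_h\mathcal E}{1-\sqrt{\theta_h}}
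      +\tau+\varepsilon_V^\#.
 \label{eq:relative}
\end{equation}
\end{theorem}

This contains all the conclusions of \citet[Theorem~5.2]{bala}. The hypotheses
on the joint density and on boundary terms are again absent. We also do not
assume that trajectories avoid collisions or data atoms. The proof, in
Appendix~\ref{app:laplace}, applies Lemma~\ref{lem:flow} with
$\pi=(\rho_\nu^\#)^{\otimes N}$.

\section{Conservative Rates without Reciprocal KDE Control}
\label{sec:deterministic}

We return to the setting of Section~\ref{sec:setup}. If the initial error is
measured by the relative entropy of the initial KDE, both $\Lambda_T$ and
$B_A$ can be removed, and the initialization need not be random.

\begin{proposition}[Deterministic bound]
\label{prop:deterministic}
Let Assumption~\ref{ass:conservative}(i) hold. Let $X$ be any solution on
$[0,T]$ along which the Hessian of $\norm{b_{X(t)}}^2$ is bounded on $\R^d$ in
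operator norm by $B_V$. Then
\[
 \frac1T\int_0^T\max\{\mathsf I_N,\mathsf V_N\}(X(t))\dd t
 \le\frac{\KL(q_{X(0)}\|\rho)}{T}+\frac{m_2(K)}2B_Vh^2.
\]
\end{proposition}

The proof is in Appendix~\ref{app:deterministic}. Because its initial term is
different, the proposition does not replace Theorem~\ref{thm:main}. It does
give \eqref{eq:rate}, at the same $T$ and $h$, whenever $B_V=O(h^{-\beta})$
and $\E\,\KL(q_{X(0)}\|\rho)=O(h^{-d-2})$. For the Gaussian kernel, joint
convexity of relative entropy gives
\[
 \KL(q_x\|\rho)\le\frac1{2Nh^2}\sum_i\int\norm{x_i-y}^2\nu(\dd y),
\]
so bounded second moments suffice for the latter condition.

Smoothed relative entropy has been used to interpret drifting by \citet{cao}
and \citet{esteban}. Drifting is not its exact gradient
flow~\citep{stephanovitch}. Our proof bounds the defect by $B_V$ through a
Riccati comparison of the kind used by \citet{hopf} and \citet{green}.

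\section{Conclusion and Limitations}

One change of variables supplies the dynamical part of both finite-particle
theorems. What remains in each case is a short calculation at a fixed
configuration. The argument removes the regularity assumptions on the evolving
joint law, but the quadrature and alignment hypotheses remain. In particular,
\eqref{eq:rate} is still conditional on Hessian bounds that we do not verify
for shrinking bandwidths. All the rates concern time averages of the
continuous-time system.

\appendix

\section{Proof of the Conservative Rates}
\label{app:conservative}

We use one textbook fact about ODEs~\citep[Chapter~V]{hartman}. For a $C^1$
field $F$, the set $U$ of initial points whose solution exists on $[0,T]$ is
open, and the flow maps $\Phi_t:U\to\R^n$ are injective and $C^1$, with
\begin{equation}
 \det D\Phi_t(x)=\exp\int_0^t(\divergence F)(\Phi_s(x))\dd s.
 \label{eq:jacobian}
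\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:flow} for $C^1$ fields]
Let $G(x)=\int_0^T\A_\pi F(\Phi_t(x))\dd t$ and $\ell=\log(p_0/\pi)$. The
derivative of $\log\pi$ along a trajectory is $F\cdot\nabla\log\pi$, so
\eqref{eq:jacobian} gives
\begin{equation}
 \pi(x)e^{G(x)}=\pi(\Phi_T(x))\det D\Phi_T(x).
 \label{eq:transport}
\end{equation}
By the change of variables formula, $Y=(G-\ell)(X(0))$ satisfies
\begin{equation}
 \E[e^Y]\le\int_U\pi e^G=\int_{\Phi_T(U)}\pi\le1.
 \label{eq:moment}
\end{equation}
The hypothesis on $f$ and the inequality $Y\le e^Y-1$ give
\[
 \int_0^Tf(X(t))\dd t\le\ell(X(0))+(e^Y-1)+\int_0^Tc(X(t))\dd t.
\]
The first term on the right has mean $\KL(p_0\|\pi)$, and the second has mean
at most zero. Take expectations and divide by $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi=\rho^{\otimes N}$. Fix $i$ and the centers $x_j$, $j\ne i$, and
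freeze the diagonal term of the KDE:
\[
 \tilde q(z)=\frac1N\Big\{K_h(0)+\sum_{j\ne i}K_h(z-x_j)\Big\}.
\]
This function does not depend on $x_i$. Since $K$ is even, $q_x-\tilde q$ has
value $0$, gradient $0$, and Laplacian $\Delta K_h(0)/N$ at $z=x_i$. Hence
$F_i(x)=\nabla\log(\rho/\tilde q)(x_i)$ for every position of $x_i$. The
formula $\Delta\log q=\Delta q/q-\norm{\nabla q}^2/q^2$ then yields
\[
 \nabla_{x_i}\!\cdot F_i(x)=\Delta\log(\rho/\tilde q)(x_i)
 =(\divergence b_x)(x_i)+\frac{\Delta K_h(0)}{Nq_x(x_i)}.
\]
Adding $F_i(x)\cdot\nabla\log\rho(x_i)$ and summing over $i$, we obtain
\begin{equation}
 \A_\pi F(x)=\sum_i\A_\rho b_x(x_i)+\Delta K_h(0)\,\mathsf R_N(x).
 \label{eq:divergence}
\end{equation}

Next, suppose $\phi\in C^2(\R^d)$ has Hessian bounded by $B$. Expand $\phi$ to
first order about each $x_i$. The linear term integrates to zero against the
even kernel, so $\phi q_x$ is integrable and
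\begin{equation}
 \Big|\int\phi\,q_x-\frac1N\sum_i\phi(x_i)\Big|\le\tfrac12m_2(K)Bh^2.
 \label{eq:taylor}
\end{equation}
At a visited configuration, this applies to $\A_\rho b_x$ and to
$\norm{b_x}^2$. Both have $q_x$-integral $\mathsf I_N(x)$, because the
integrable field $w=q_xb_x$ has the integrable divergence
$q_x(\A_\rho b_x-\norm{b_x}^2)$, and
\begin{equation}
 \int\divergence w
 =-\lim_{R\to\infty}\frac1R\int(\nabla\chi)(z/R)\cdot w(z)\dd z=0
 \label{eq:cutoff}
\end{equation}
for any smooth, compactly supported $\chi$ with $\chi(0)=1$. Therefore
\[
 N\mathsf I_N(x)\le\sum_i\A_\rho b_x(x_i)+N\varepsilon_A,\qquad
 \abs{\mathsf V_N(x)-\mathsf I_N(x)}\le\varepsilon_V.
\]
With \eqref{eq:divergence} and $-\Delta K_h(0)\le a_1h^{-d-2}$, this proves
\eqref{eq:pointwise}. Lemma~\ref{lem:flow}, applied to $f=N\mathsf I_N$ and
$c=a_1h^{-d-2}\mathsf R_N+N\varepsilon_A$, gives \eqref{eq:fisher}. Adding
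$\varepsilon_V$ gives \eqref{eq:velocity}.
\end{proof}

\begin{remark}[Two consequences of the proof]
\label{rem:byproducts}
Markov's inequality and \eqref{eq:moment} give $Y\le\log(1/\delta)$ with
probability at least $1-\delta$. On this event, \eqref{eq:pointwise} yields
\[
 \frac1T\int_0^T\mathsf I_N(X(t))\dd t
 \le\frac{\ell(X(0))+\log(1/\delta)}{NT}
    +\frac{a_1}{NTh^{d+2}}\int_0^T\mathsf R_N(X(t))\dd t+\varepsilon_A.
\]
The entropy identity of \citet[Theorem~3.1]{bala}, although not needed above,
also follows in integrated form. The density of $X(t)$ satisfies
$p_t(\Phi_t(x))\det D\Phi_t(x)=p_0(x)$. Divide this by \eqref{eq:transport} at
time $t$, take logarithms and expectations, and obtain
\[
 \KL(p_t\|\pi)=H_N(0)-\int_0^t\E[\A_\pi F(X(s))]\dd s,
\]
with $\A_\pi F$ given by \eqref{eq:divergence}. Under
Assumption~\ref{ass:conservative}, the required integrability follows from
$\A_\pi F\ge-c$ and Lemma~\ref{lem:flow} with $f=(\A_\pi F+c)_+$.
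\end{remark}

\section{Proof of the Laplace Rates}
\label{app:laplace}

The Laplace kernel has a cusp, so we need Lemma~\ref{lem:flow} for locally
Lipschitz fields. We use two standard facts about locally Lipschitz maps from
an open subset of $\R^n$ to $\R^n$. They are differentiable almost everywhere,
and an injective one obeys the change of variables formula
$\int_U(g\circ\Phi)\abs{\det D\Phi}=\int_{\Phi(U)}g$ for Borel $g\ge0$
\citep[Sections~3.1 and~3.3]{evansgariepy}.

\begin{proof}[Proof of Lemma~\ref{lem:flow} for locally Lipschitz fields]
By uniqueness and Gronwall's inequality, $U$ is open and the maps $\Phi_t$ are
injective and locally bi-Lipschitz, uniformly in $t\in[0,T]$. The earlier
proof therefore applies once \eqref{eq:jacobian} holds at time $T$ for almost
every $x\in U$. This is well known, and we include the verification.

The set $Z$ where $F$ is not differentiable is null, and so is each
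$\Phi_t^{-1}(Z)$. By Fubini's theorem, for almost every $x\in U$, the matrix
$A(t)=DF(\Phi_t(x))$ exists for almost every $t$; it is bounded in $t$. Fix
such an $x$. The difference $\zeta(t)=\Phi_t(x+\xi)-\Phi_t(x)$ is uniformly
$O(\norm{\xi})$. Thus $\dot\zeta=A\zeta+r$, where $r(t)/\norm{\xi}$ is
uniformly bounded and tends to zero as $\xi\to0$ for almost every $t$.
Dominated convergence and Gronwall's inequality give
$\zeta(T)=P(T)\xi+o(\norm{\xi})$, where $\dot P=AP$ and $P(0)=I$. Hence
$\det D\Phi_T(x)=\det P(T)=\exp\int_0^T\operatorname{tr}A(t)\dd t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
The functions $K_h(u)$ and $uK_h(u)$ are bounded and Lipschitz, and the
denominators in \eqref{eq:fields} are positive. So $F$ and $u_x$ are locally
Lipschitz. Radial differentiation gives $\nabla K_h^\#(u)=-uK_h(u)$. It
follows that $\rho_\alpha^\#$ is a positive $C^1$ density and that
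$M_\alpha=a_\alpha\sigma_\alpha$. In particular,
$u_x-e_x=a_x(\sigma_\nu-\sigma_x)$, and therefore
\[
 \divergence(\rho_x^\#u_x)
 =\rho_x^\#\Big\{\A_\#u_x-\frac{(u_x-e_x)\cdot u_x}{a_x}\Big\}
 \quad\text{almost everywhere.}
\]
At a visited configuration, the field $\rho_x^\#u_x$ and its divergence are
integrable by Assumption~\ref{ass:laplace}. So \eqref{eq:cutoff} applies, and
the Cauchy--Schwarz inequality gives
\[
 \mathcal J=\mathcal W-\int\frac{e_x\cdot u_x}{a_x}\rho_x^\#
 \ge\mathcal W-\sqrt{\mathcal D\mathcal W}\ge\gamma\mathcal W-\kappa.
\]
Here $(\gamma,\kappa)=(1/2,\Delta_h^2/2)$ if $\mathcal D\le\Delta_h^2$, and
$(\gamma,\kappa)=(1-\sqrt{\theta_h},0)$ if $\mathcal D\le\theta_h\mathcal W$.

Let $\pi=(\rho_\nu^\#)^{\otimes N}$. Since $u_{x,-i}$ does not depend on
$x_i$, we have $\A_\pi F=N\mathsf S_N^\Lap$ wherever $F$ is differentiable.
By the preceding proof, this is almost surely the case at $X(t)$ for almost
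every $t$. At those times,
$N\gamma\mathcal W\le\A_\pi F+N(\varepsilon_S^\#+\kappa)$, so
Lemma~\ref{lem:flow} gives $\gamma\avg{\mathcal W}\le\mathcal E+\kappa$.
Finally, splitting $\mathcal V$ over $\Omega_x$ and its complement and using
\eqref{eq:localization} gives
$\mathsf V_N^\Lap\le L_h\mathcal W+\tau+\varepsilon_V^\#$. The two choices of
$(\gamma,\kappa)$ yield \eqref{eq:absolute} and \eqref{eq:relative}.
\end{proof}

\section{Proof of the Deterministic Bound}
\label{app:deterministic}

\begin{lemma}[Lipschitz bound for gradient fields]
\label{lem:riccati}
Let $b=\nabla r$ with $r\in C^3(\R^d)$. If the Hessian of $\norm{b}^2$ is
bounded in operator norm by $2\lambda^2$, with $\lambda\ge0$, then $b$ is
$\lambda$-Lipschitz.
\end{lemma}

\begin{proof}
The matrix $A=Db$ is symmetric, and
$\tfrac12D^2\norm{b}^2=A^2+(b\cdot\nabla)A$. Since $\norm{b}$ grows at most
linearly, the integral curve $z(s)$ of $b$ through any point exists for all
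$s\in\R$. For a unit vector $v$, the function $y(s)=v\cdot A(z(s))v$ satisfies
\[
 y'\le\lambda^2-\norm{Av}^2\le\lambda^2-y^2.
\]
If $y(0)<-\lambda$, this forces blow-up at a finite positive time. If
$y(0)>\lambda$, it forces blow-up at a finite negative time. Hence
$\abs{y(0)}\le\lambda$, and $\norm{A}_{\mathrm{op}}\le\lambda$ everywhere.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deterministic}]
Write $q_t=q_{X(t)}$, $r_t=\log(\rho/q_t)$, and $b_t=\nabla r_t$. By
Lemma~\ref{lem:riccati}, $b_t$ is $\lambda$-Lipschitz with $\lambda^2=B_V/2$.
Thus $r_t$ grows at most quadratically, and
\[
 g(t,s):=-\int r_tq_s=-\frac1N\sum_i(K_h*r_t)(X_i(s))
\]
is finite. Its derivative
$\partial_sg(t,s)=-N^{-1}\sum_i(K_h*b_t)(X_i(s))\cdot\dot X_i(s)$ is bounded on
$[0,T]^2$. Let $\Psi(s)=g(s,s)=\KL(q_s\|\rho)$. Since
$\Psi(s)-g(t,s)=\KL(q_s\|q_t)\ge0$, we have $\Psi=\max_tg(t,\cdot)$. So $\Psi$
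is Lipschitz, and $\Psi'(t)=\partial_sg(t,t)$ for almost every $t$. At such
times, polarization gives
\begin{align*}
 -2\Psi'(t)
 &=\frac2N\sum_i\int K_h(u)\,b_t(X_i)\cdot b_t(X_i+u)\dd u\\
 &=\mathsf V_N+\mathsf I_N
   -\frac1N\sum_i\int K_h(u)\norm{b_t(X_i+u)-b_t(X_i)}^2\dd u.
\end{align*}
The subtracted term is at most $\lambda^2m_2(K)h^2=\varepsilon_V$, and
$\abs{\mathsf V_N-\mathsf I_N}\le\varepsilon_V$ by \eqref{eq:taylor}.
Therefore $\max\{\mathsf I_N,\mathsf V_N\}\le-\Psi'(t)+\varepsilon_V$.
Integrate over $[0,T]$ and use $\Psi(T)\ge0$.
\end{proof}

\end{document}
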